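\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\eqdef}{\doteq}
\newcommand{\eps}{\varepsilon}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\nrm}[1]{\left\|#1\right\|}
\newcommand{\tv}[1]{\nrm{#1}_{\mathsf{TV}}}
\newcommand{\tmix}{t_{\mathsf{mix}}}
\newcommand{\atmix}{t^{\sharp}_{\mathsf{mix}}}
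\newcommand{\tint}{t^{\sharp}_{\mathsf{int}}}
\newcommand{\hpi}{\widehat{\pi}}
\DeclareMathOperator{\Var}{Var}

\title{Estimating the Average-Mixing Time at a Cost\\ Linear in the Number of Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average-mixing time of a Markov chain can be estimated from one trajectory. The known guarantees, however, multiply a possibly much larger mixing time by the effective support of the multi-step transition probabilities, which can be quadratic in the number of states even for sparse chains. We show that the average-mixing time of the empirical chain does better. Its cost is the number of distinct one-step transitions, multiplied by a truncated sum of $\beta$-mixing coefficients that is at most the average-mixing time itself. Slower modes of the chain only add a dimension-free term. The guarantee covers every ergodic chain on a countable space. At constant confidence and over a wide range of parameters, we prove it minimax optimal up to one logarithm of the number of edges.
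\end{abstract}

\tableofcontents

\section{Introduction}

An ergodic Markov chain with transition operator $P$ on a space $\calX$ forgets its starting point after about $\tmix$ steps. This number enters concentration inequalities, generalization bounds and Monte Carlo diagnostics. It is set by the worst starting state, however rare, which makes it expensive to infer from data \citep{hsu}. The average-mixing time $\atmix(\xi)$ of \citet{munch} draws the starting state from the stationary distribution $\pi$ instead. It is the first time $t \geq 1$ at which
\[
\beta(t) \eqdef \sum_{x \in \calX} \pi(x) \tv{P^t(x,\cdot) - \pi}
\]
is at most $\xi$.

\citet{wa} asked how long a stationary trajectory $X_1, \dots, X_n$ must be for an estimator to fall, with probability $1-\delta$, in the band
\begin{equation}
\label{eq:band}
I(\xi,\eps) \eqdef \left[\atmix(\xi(1+\eps)),\ \atmix(\xi(1-\eps))\right].
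\end{equation}
We write $\eta \eqdef \xi\eps$ throughout. Their main result \citep[Theorem~3.5]{wa} has two parts. For an ergodic chain, a sufficient length is of order
\begin{equation}
\label{eq:wa-ergodic}
\frac{\atmix(\xi(1-\eps)) + \atmix(\eta')}{\eta^4} \left(1 + \inf_{p \geq 1} \calB_p \calJ_{p,\xi(1-\eps)}\right) \log \frac{4\atmix(\xi)}{\delta},
\end{equation}
where $\eta'$ is at most of order $\eta^2\delta$ and $\calB_p = \sum_{t=0}^{n-2} \beta(t)^{1/p}$. For a uniformly ergodic chain, it is of order
\begin{equation}
\label{eq:wa-uniform}
\frac{\tmix \log(2/\xi)}{\eta^2} \left( \calJ_{\infty,\xi(1-\eps)} + \log \frac{4\tmix \log(2/\xi)}{\delta} \right).
\end{equation}
The entropic terms $\calJ_{p,\xi} \geq \calJ_{\infty,\xi}$ measure the effective support of the pair $(X_1, X_{1+s})$ over all lags $s \leq \atmix(\xi)$.

These bounds have two costly features. First, the entropic term includes lags at which the pair is nearly independent. If $\pi$ is uniform, it is at least $(1-\xi)^2\abs{\calX}^2$ however sparse the chain is, and if $\sum_x \sqrt{\pi(x)}$ diverges, it is infinite. Second, this term is multiplied by a time that can be arbitrarily larger than the one being estimated. In this paper we remove both features.

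\subsection{Related work}

\subsubsection{Inference of mixing parameters}
Single-trajectory estimation of the relaxation time is treated by \citet{hsu} for reversible chains and by \citet{wk} in general. Estimators of $\beta$-mixing coefficients are analyzed by \citet{mcdonald}, \citet{khaleghi} and \citet{grunewalder}.

Besides \citet{wa}, the closest work is that of \citet{je}, who prove two lower bounds for \eqref{eq:band}. One is of order $\tmix \eta^{-2}\log(1/\delta)$. The other, for $\xi = 1/20$ and small $\eps$, is of order $\tmix \calJ/(\eps^2 \log \calJ)$ with $\calJ = \calJ_{\infty,\xi(1-\eps)}$. Thus \eqref{eq:wa-uniform} is nearly tight in the worst case. The chains behind the second bound are dense and have $\atmix(\xi) \asymp \tmix$, and our results show that both properties are needed for tightness. Judd and Esposito also ask whether the factor $\eta^{-4}$ in \eqref{eq:wa-ergodic} is loose. It is (refer to Remark~\ref{remark:pairs-general}).

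\subsubsection{Learning and perturbing a transition operator}
\citet{sart} and \citet{bkw} learn a transition operator under Hellinger-type losses without mixing assumptions. The latter obtain a cost linear in the number of edges, up to logarithms. We need an estimate of this kind and prove it in the form we use (Lemma~\ref{lemma:hellinger}).

Our main task is to pass from the operator to its $\beta$-mixing coefficients. Classical perturbation bounds multiply a one-step error by a worst-case mixing time \citep{rudolf}, which is too lossy here. We borrow instead an idea from reinforcement learning, where the law of total variance \citep{azar} is combined with a Hellinger mean-to-variance inequality \citep{wang}. We also use the martingale approximations of \citet{kv} and \citet{mw}.

\subsection{Main contributions}

Our bounds involve the \emph{integrated average-mixing time}
\begin{equation}
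\label{eq:tint}
\tint(u) \eqdef 1 + \sum_{t \geq 1} \beta(t) \ind{\beta(t) > u}, \qquad u \in [0,1],
\end{equation}
which is at most $\atmix(u)$ and at most $2\tmix$.

\subsubsection{Estimation of the average-mixing time}
Let $\calE$ be the set of transitions with positive probability. We show (refer to Theorem~\ref{theorem:main}.1) that a trajectory length of order
\begin{equation}
\label{eq:headline}
\left( \frac{\abs{\calE}\, \tint(\xi(1-\eps)) + \tint(\eta/C)}{\eta^2} + \atmix(\delta/16) \right) \log \frac{2}{\delta}
\end{equation}
is sufficient, where $C$ is a universal constant. The estimator is given only $\xi$ and $\delta$. For chains of bounded degree, the dependence on $\abs{\calX}$ drops from quadratic to linear. Moreover, $\abs{\calE}$ multiplies only the part of the mixing profile that lies above the level $\xi(1-\eps)$.

On a countable space, $\abs{\calE}$ is replaced by the expected number of distinct transitions observed. This gives a finite bound for every ergodic chain, with no summability condition on $\beta$ or $\pi$. For uniformly ergodic chains, we also show that $\tmix$ need not multiply the entropic term in \eqref{eq:wa-uniform} (refer to Theorem~\ref{theorem:main}.2).

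\subsubsection{Optimality of the additive form}
Consider the chains with at most $m$ edges, $\tint(\xi/2) \leq A$ and $\tint(0) \leq B$. At constant confidence, and in the parameter range of Corollary~\ref{corollary:minimax}, the minimax trajectory length lies between constant multiples of
\[
\frac{Am/\log m + B}{\eta^2} \qquad \text{and} \qquad \frac{Am + B}{\eta^2}.
\]
Under polynomial mixing of order $b < 1$ and at fixed $\xi$, the cost is $m\eps^{-2} + \eps^{-1-1/b}$, up to the same logarithm (refer to Corollary~\ref{corollary:polynomial}).

\subsection{Notation and setting}

The space $\calX$ is countable and $P$ is ergodic, that is, irreducible, aperiodic and positive recurrent. We observe $X_1, \dots, X_n$ from the stationary chain $(X_t)_{t \in \mathbb{Z}}$, whose natural filtration is $(\calF_t)$. For another initial law $\mu$, discarding $n_0$ observations increases the failure probabilities below by at most $\tv{\mu P^{n_0} - \pi}$.

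We write $\mu(f) = \sum_x \mu(x) f(x)$ and $H^2(\mu,\nu) = \sum_x (\sqrt{\mu(x)} - \sqrt{\nu(x)})^2$. The empirical distribution of $X_1,\dots,X_n$ is $\hpi$. We set
\[
d_t(x) \eqdef \tv{P^t(x,\cdot) - \pi}, \qquad Q^{(t)}(x,y) \eqdef \pi(x)P^t(x,y).
\]
Then $d_t(x)$ is non-increasing in $t$, and
\begin{equation}
\label{eq:beta-overlap}
\beta(t) = \pi(d_t) = \tv{Q^{(t)} - \pi \otimes \pi} = 1 - \sum_{x,y} \min\{Q^{(t)}(x,y), \pi(x)\pi(y)\}.
\end{equation}
In particular, the time-reversed chain has the same coefficients $\beta(t)$.

The mixing time $\tmix$ is the first $t \geq 1$ with $\sup_x d_t(x) \leq 1/4$. The chain is uniformly ergodic when $\tmix < \infty$, and then $\sup_x d_t(x) \leq 2^{-\lfloor t/\tmix \rfloor}$ \citep[Section~4.5]{lp}. Following \citet{wa}, we put
\[
\calJ_\infty^{(s)} \eqdef \Big(\sum_{x,y} \sqrt{Q^{(s)}(x,y)}\Big)^2 \geq \Big(\sum_x \sqrt{\pi(x)}\Big)^2, \qquad \calJ_{\infty,\xi} \eqdef \max_{1 \leq s \leq \atmix(\xi)} \calJ_\infty^{(s)}.
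\]
We take $\eps \leq 1/2$, since a larger $\eps$ only widens \eqref{eq:band}.

\subsection{Outline}
Section~\ref{section:tint} shows how partial sums of $\beta$-mixing coefficients control the sensitivity of $\beta(s)$ to errors in $P$ and in $\pi$. Section~\ref{section:estimation} contains the estimators, the main theorem and the lower bounds. Section~\ref{section:implications} specializes them to countable, finite and three-point spaces. The longer proofs are in the appendix.

\section{The integrated average-mixing time}
\label{section:tint}

For $s \geq 1$, define
\[
b_s(x) \eqdef 1 + \sum_{t=1}^{s-1} d_t(x) \leq s, \qquad B_s \eqdef \pi(b_s) = 1 + \sum_{t=1}^{s-1} \beta(t).
\]
For $u \in (0,1]$ we have $\tint(u) = B_{\atmix(u)}$, and every summand is at least $u$. Therefore
\begin{equation}
\label{eq:tint-properties}
u\, \atmix(u) \leq \tint(u) \leq \atmix(u), \qquad \tint(u) \leq \tint(0) \leq 2\tmix,
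\end{equation}
where the last inequality comes from summing $2^{-\lfloor t/\tmix \rfloor}$ over $t \geq 0$. Such integrated mixing rates are familiar from limit theorems for mixing sequences \citep{dmr}.

\subsection{Deviation of empirical averages}

The dimension-free part of our bounds is
\[
\Gamma_n \eqdef \min_{1 \leq \tau \leq n} \left\{ \sqrt{B_\tau/n} + \beta(\tau) \right\}.
\]
It controls the empirical average of a bounded function, even when the function is selected by one of the observations.

\begin{lemma}
\label{lemma:averages}
Let $(g_y)_{y \in \calX}$ be functions from $\calX$ to $[0,1]$. For any $1 \leq j \leq n$,
\[
\bbE \abs{(\hpi - \pi)(g_{X_j})} \leq 11\, \Gamma_n.
\]
In particular, $\bbE\abs{(\hpi - \pi)(g)} \leq 11\,\Gamma_n$ for any fixed $g \colon \calX \to [0,1]$.
\end{lemma}

\subsection{Perturbation of the transition operator}

Let $P'$ be a second operator. The next lemma bounds the $s$-step error by the one-step Hellinger error. It assumes nothing about the mixing of $P'$.

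\begin{lemma}
\label{lemma:perturbation}
Let $P'$ be a transition operator on a subset of $\calX$, let $\mu P' = \mu$, and let $\kappa = \sum_x \mu(x) H^2(P'(x,\cdot), P(x,\cdot))$. For any $s \geq 1$,
\[
\sum_x \mu(x) \tv{(P')^s(x,\cdot) - P^s(x,\cdot)} \leq 8\sqrt{\kappa\, \mu(b_s)} + 12 s \kappa.
\]
\end{lemma}

\subsection{Perturbation of the stationary distribution}

Define $F_s(\mu) \eqdef \sum_x \mu(x) \tv{P^s(x,\cdot) - \mu}$, so that $F_s(\pi) = \beta(s)$. Bounding $\abs{F_s(\hpi) - F_s(\pi)}$ through $\tv{\hpi - \pi}$ would multiply the number of states by the slowest time scales of the chain. The following lemma avoids this product. It is the source of the additive form of \eqref{eq:headline}.

Let $K_n$ be the expected number of distinct pairs among $(X_1,X_2), \dots, (X_n,X_{n+1})$. By a union bound,
\begin{equation}
\label{eq:K}
1 \leq K_n \leq \sum_{x,y} \min\{1, nQ^{(1)}(x,y)\} \leq \min\Big\{\abs{\calE}, \sqrt{n \calJ_\infty^{(1)}}\Big\}.
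\end{equation}
Dominated convergence shows that $K_n/n \to 0$ for every ergodic chain.

\begin{lemma}
\label{lemma:stationary}
For any $s, n \geq 1$,
\[
\bbE \abs{F_s(\hpi) - \beta(s)} \leq 30 \sqrt{\frac{\min\{K_n B_s,\ s\calJ_\infty^{(s)}\}}{n}} + 55\, \Gamma_n.
\]
\end{lemma}

\begin{proof}[Proof sketch]
By \eqref{eq:beta-overlap}, an error on $\pi(y)$ matters only in proportion to the overlap between $\pi$ and the law of $X_0$ given $X_s = y$. A large overlap means that $y$ is reached quickly from a set of large mass. The frequency of $y$ \emph{relative to that set} is then learned at a fast time scale. What remains is the frequency of the set itself, which is the average of one bounded function and costs $\Gamma_n$. The full proof is in Section~\ref{proof:stationary}.
\end{proof}

\section{Estimation from a single trajectory}
\label{section:estimation}

\subsection{Estimation of \texorpdfstring{$\beta$}{beta}-mixing coefficients}

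\subsubsection{From the empirical chain}
Close the trajectory into a cycle. That is, let $N_{xy}$ count the occurrences of $(x,y)$ among $(X_1,X_2), \dots, (X_{n-1},X_n), (X_n,X_1)$, and let $N_x = n\hpi(x)$. On the visited states, define
\[
\widehat{P}(x,y) \eqdef \frac{N_{xy}}{N_x}, \qquad \widehat{\beta}(s) \eqdef \sum_x \hpi(x) \tv{\widehat{P}^s(x,\cdot) - \hpi}.
\]
The cycle enters each state as often as it leaves it, so $\hpi\widehat{P} = \hpi$. Hence $\widehat{\beta}$ is non-increasing.

\begin{lemma}
\label{lemma:hellinger}
It holds that $\bbE \sum_x \hpi(x) H^2(\widehat{P}(x,\cdot), P(x,\cdot)) \leq 156\, K_n/n$.
\end{lemma}

\begin{theorem}[Mean absolute deviation, empirical chain]
\label{theorem:mad-chain}
For any ergodic $P$ and any $s,n \geq 1$,
\[
\bbE \abs{\widehat{\beta}(s) - \beta(s)} \leq 130 \sqrt{\frac{K_n B_s}{n}} + 1872\, \frac{sK_n}{n} + 55\, \Gamma_n.
\]
\end{theorem}

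\begin{proof}
By the triangle inequality, $|\widehat{\beta}(s) - F_s(\hpi)| \leq \sum_x \hpi(x) \|\widehat{P}^s(x,\cdot) - P^s(x,\cdot)\|_{\mathsf{TV}}$. Apply Lemma~\ref{lemma:perturbation} with $P' = \widehat{P}$ and $\mu = \hpi$. Since $\bbE\, \hpi(b_s) = B_s$, the Cauchy--Schwarz inequality and Lemma~\ref{lemma:hellinger} bound the expectation by $8\sqrt{156 K_n B_s/n} + 1872\, sK_n/n$. Adding the bound of Lemma~\ref{lemma:stationary} finishes the proof.
\end{proof}

\subsubsection{From pairs of observations}
Lemma~\ref{lemma:stationary} also sharpens the analysis of pair counting, which is the approach of \citet{wa}. We use overlapping pairs. Let $r = \lfloor n/2 \rfloor$. For $s \leq r$, let $\widetilde{\pi}$ and $\widetilde{Q}^{(s)}$ be the empirical distributions of $X_i$ and of $(X_i, X_{i+s})$ over $1 \leq i \leq r$. Put $\widetilde{\beta}(s) \eqdef \|\widetilde{Q}^{(s)} - \widetilde{\pi} \otimes \widetilde{\pi}\|_{\mathsf{TV}}$, and $\widetilde{\beta}(s) \eqdef 0$ for $s > r$.

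\begin{theorem}[Mean absolute deviation, pairs]
\label{theorem:mad-pairs}
For any ergodic $P$ and any $1 \leq s \leq r$,
\[
\bbE \abs{\widetilde{\beta}(s) - \beta(s)} \leq 31 \sqrt{s\calJ_\infty^{(s)}/r} + 55\, \Gamma_r.
\]
\end{theorem}

\begin{proof}
Fix $x,y$ and let $\zeta_i = \ind{X_i = x}(\ind{X_{i+s} = y} - P^s(x,y))$. Then $\bbE \zeta_i^2 \leq Q^{(s)}(x,y)$, and $\bbE \zeta_i \zeta_j = 0$ whenever $j \geq i+s$. The mean of $\zeta_1, \dots, \zeta_r$ is $\widetilde{Q}^{(s)}(x,y) - \widetilde{\pi}(x)P^s(x,y)$, and its second moment is therefore at most $2sQ^{(s)}(x,y)/r$. Summing square roots over $(x,y)$ gives $\bbE|\widetilde{\beta}(s) - F_s(\widetilde{\pi})| \leq (s\calJ_\infty^{(s)}/r)^{1/2}$. Now apply Lemma~\ref{lemma:stationary} to the first $r$ observations.
\end{proof}

\subsection{Estimation of the average-mixing time}

A slowly mixing trajectory can be held up for a long time in a set of small mass. We therefore raise the confidence by taking a median, as in \citet{jvv}. For an integer $k \geq 1$, let $\ell = \lfloor n/(2k) \rfloor$ and call $X_{(2j-1)\ell+1}, \dots, X_{2j\ell}$ the $j$th \emph{segment}, $1 \leq j \leq k$.

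\begin{lemma}
\label{lemma:median}
Let $E_1, \dots, E_q \subset \calX^\ell$ each have probability at most $1/8$ under the stationary chain. With probability at least $1 - 8\beta(\ell) - qe^{-k/8}$, each $E_i$ contains fewer than half of the $k$ segments.
\end{lemma}

\begin{proof}
Let $D_j = d_\ell(X_{(2j-2)\ell})$. Given $\calF_{(2j-2)\ell}$, the $j$th segment lies in $E_i$ with probability at most $1/8 + D_j$. By Markov's inequality, $\sum_j D_j \leq k/8$ except with probability $8\beta(\ell)$. By the Azuma--Hoeffding inequality, the number of segments in $E_i$ exceeds the sum of the conditional probabilities by $k/4$ or more with probability at most $e^{-k/8}$.
\end{proof}

Let $k$ be the smallest odd integer with $k \geq 8\log(2/\delta)$. On each segment, compute the average-mixing time of the empirical chain, $\inf\{s \geq 1 \colon \widehat{\beta}(s) \leq \xi\}$, where $\inf \emptyset = \infty$. Our estimator $\widehat{t}(\xi)$ is the median of these $k$ values. We also define $\widetilde{t}(\xi) \eqdef \min\{s \geq 1 \colon \widetilde{\beta}(s) \leq \xi\}$, computed on the whole trajectory.

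\begin{theorem}
\label{theorem:main}
There is a universal constant $C \geq 1$ such that the following holds for all $\xi, \delta \in (0,1)$ and $\eps \in (0,1/2]$.
\begin{enumerate}
\item If $P$ is ergodic and the segment length $\ell = \lfloor n/(2k) \rfloor$ satisfies
\[
\ell \geq \max\left\{ C\, \frac{K_\ell\, \tint(\xi(1-\eps)) + \tint(\xi\eps/C)}{\xi^2\eps^2},\ \atmix(\delta/16) \right\},
\]
then $\widehat{t}(\xi) \in I(\xi,\eps)$ with probability at least $1-\delta$.
\item If $P$ is uniformly ergodic and
\[
n \geq \frac{C}{\xi^2\eps^2} \left( \atmix(\xi(1-\eps))\, \calJ_{\infty,\xi(1-\eps)} + \tmix \log \frac{2\atmix(\xi)}{\delta} \right),
\]
then $\widetilde{t}(\xi) \in I(\xi,\eps)$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $I(\xi,\eps) = [s_-, s_+]$. Then $\beta(s_+) \leq \xi - \eta$, and $\beta(s) > \xi + \eta$ for $1 \leq s < s_-$.

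\emph{Part 1.} Let $s \leq s_+$. We have $B_s \leq \tint(\xi(1-\eps))$. Since $\xi(1-\eps) \geq \eta$, \eqref{eq:tint-properties} also gives $s \leq \tint(\xi(1-\eps))/\eta$. Hence
\[
\sqrt{K_\ell B_s/\ell} \leq \eta/\sqrt{C}, \qquad sK_\ell/\ell \leq \eta/C.
\]
Likewise, $\tau = \atmix(\eta/C)$ satisfies $\tau \leq C\,\tint(\eta/C)/\eta \leq \ell$, so $\Gamma_\ell \leq \eta/\sqrt{C} + \eta/C$. For $C$ large enough, Theorem~\ref{theorem:mad-chain} gives $\bbE|\widehat{\beta}(s) - \beta(s)| \leq \eta/16$ on a stationary segment.

Because $\widehat{\beta}$ is non-increasing, the value computed on a segment can leave $[s_-,s_+]$ only if $|\widehat{\beta}(s) - \beta(s)| > \eta$ at $s = s_+$ or at $s = s_- - 1 \geq 1$. By Markov's inequality, this has probability at most $1/8$. Lemma~\ref{lemma:median} with $q=1$ shows that the median leaves the band with probability at most $8\beta(\ell) + e^{-k/8} \leq \delta$.

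\emph{Part 2.} Taking $\tau = r$ and using $\beta(r) \leq B_r/r \leq 1$ gives $\Gamma_r \leq 2\sqrt{2\tmix/r}$. For $C$ large enough we have $s_+ \leq r$, and Theorem~\ref{theorem:mad-pairs} gives $|\bbE\widetilde{\beta}(s) - \beta(s)| \leq \eta/2$ for all $s \leq s_+$.

We use the following inequality of \citet[Corollary~2.10]{paulin}. If changing the $i$th observation changes $f$ by at most $c_i$, then
\[
\bbP(\abs{f - \bbE f} \geq z) \leq 2\exp\Big(-\frac{2z^2}{9\tmix \sum_i c_i^2}\Big).
\]
The statistic $\widetilde{\beta}(s)$ depends on at most $2r$ observations, with $c_i = 4/r$. Thus $|\widetilde{\beta}(s) - \beta(s)| > \eta$ with probability at most $2\exp(-r\eta^2/(576\,\tmix))$. The estimator can leave the band only if this happens at $s_+$ or at some $s < s_-$. A union bound over these $s_- \leq \atmix(\xi)$ lags concludes the proof.
\end{proof}

\begin{remark}[Pairs without uniform ergodicity]
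\label{remark:pairs-general}
Let $k$ instead be the smallest odd integer with $k \geq 8\log(2n/\delta)$. Return the first lag at which the median of $\widetilde{\beta}(s)$ over the segments is at most $\xi$. For this estimator, Theorem~\ref{theorem:main}.1 holds with $\atmix(\xi(1-\eps))\calJ_{\infty,\xi(1-\eps)}$ in place of $K_\ell\,\tint(\xi(1-\eps))$. To see this, use Theorem~\ref{theorem:mad-pairs} and apply Lemma~\ref{lemma:median} to the $s_+ \leq n$ events $\{|\widetilde{\beta}(s) - \beta(s)| > \eta\}$, $s \leq s_+$. Hence the dependence on $\eps$ is quadratic, up to a logarithm, as soon as $\beta$ is summable and $\calJ_{\infty,\xi/2}$ is finite.
\end{remark}

\subsection{Comparison with prior results}

Since $\atmix(u) \leq \tmix \lceil \log_2(1/u) \rceil$, the length in Theorem~\ref{theorem:main}.2 is never of larger order than \eqref{eq:wa-uniform}.

To compare with \eqref{eq:wa-ergodic}, even the crude estimate $K_\ell \leq (\ell\calJ_\infty^{(1)})^{1/2}$ from \eqref{eq:K} is enough. It turns Theorem~\ref{theorem:main}.1 into a sufficient length of order
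\[
\left( \frac{\tint(\xi(1-\eps))^2\, \calJ_\infty^{(1)}}{\eta^4} + \frac{\tint(\eta/C)}{\eta^2} + \atmix(\delta/16) \right) \log\frac{2}{\delta}.
\]
Suppose for simplicity that no state has mass above $1/2$. Then $\beta(0) \geq 1/2$, so $\tint(\xi(1-\eps))$ is at most both $2\calB_p$ and $\atmix(\xi(1-\eps))$. Up to the values of the universal constants, the last display is therefore bounded by \eqref{eq:wa-ergodic}. It also needs the entropic term at lag one only, whereas \citet[Section~4]{wa} require structural assumptions to control larger lags.

\subsection{Lower bounds}

For a class $\calC$ of ergodic chains, let $n^\star(\calC)$ be the smallest $n$ for which some estimator falls in $I(\xi,\eps)$ with probability at least $3/4$ under every chain in $\calC$.

\begin{theorem}
\label{theorem:lower}
There is a universal constant $c > 0$ such that the following holds for all $\xi, \eps \in (0,c]$.
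\begin{enumerate}
\item Let $m, T \geq 1/c$ and $e^{-c\sqrt{m}} \leq \eta \leq c/\log m$. The class of ergodic chains with at most $m$ edges and $\beta(t) \leq e^{2 - t/(2T)}$ for all $t \geq 1$ has
\[
n^\star \geq \frac{c\,Tm}{\eta^2 \log m}.
\]
\item Let $\tau \geq 2$. The class of ergodic three-state chains with $\beta(t) \leq (3\xi)^t + 12\eta e^{-t/\tau}$ for all $t \geq 1$ has $n^\star \geq c\tau/\eta$.
\end{enumerate}
\end{theorem}

The first part uses moment matching \citep{lns,cailow,jhw}, applied to a checkerboard perturbation with half of its entries reserved for calibration, as in \citet{je}. We add a clock that makes the chain forget its state abruptly. This yields the factor $\xi^{-2}$ while changing the number of edges only by a constant factor.

\section{Implications from countable to three-point spaces}
\label{section:implications}

\subsection{Infinite graphs of bounded degree}

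Let $\calX = \mathbb{N}$. Suppose that the out-degrees are bounded and that $\pi(x) = O(x^{-1-\alpha})$ for some $\alpha > 0$. Then \eqref{eq:K} gives $K_\ell = O(\ell^{1/(1+\alpha)})$. At constant confidence, Theorem~\ref{theorem:main}.1 shows that a length of order
\begin{equation}
\label{eq:power-tail}
\left(\frac{\tint(\xi/2)}{\eta^2}\right)^{1+1/\alpha} + \frac{\tint(\eta/C)}{\eta^2}
\end{equation}
is sufficient. No assumption on the growth of the graph is needed.

\begin{example}[Chebyshev-type walk]
The running example of \citet[Example~2.1]{wa} is a birth and death chain of \citet{km}. It has $\pi(x) \asymp x^{-2}$, and $\atmix(u) \leq u^{-2}\operatorname{polylog}(1/u)$ is shown there. All of its entropic terms are infinite, so neither \eqref{eq:wa-ergodic} nor \eqref{eq:wa-uniform} applies. Splitting \eqref{eq:tint} into dyadic levels gives
\[
\tint(u) \leq 1 + \sum_{j \geq 0 \colon 2^j u < 1} 2^{j+1}u\, \atmix(2^j u) \leq u^{-1}\operatorname{polylog}(1/u).
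\]
By \eqref{eq:power-tail} with $\alpha = 1$, a length $\xi^{-6}\eps^{-4}\operatorname{polylog}(1/\eta)$ is sufficient.
\end{example}

\subsection{Finite space}

Since $K_\ell \leq \abs{\calE}$, Theorem~\ref{theorem:main}.1 gives \eqref{eq:headline}. At constant confidence this is $O(\tmix\abs{\calE}/\eta^2)$, whereas \citet[Corollary~4.1]{wa} require order $\tmix\log(2/\xi)\abs{\calX}^2/\eta^2$. For single-site dynamics on $\{0,1\}^d$, for instance, $4^d$ becomes $(d+1)2^d$.

A finer evaluation of the entropic term cannot give this gain. As noted by \citet{je}, if $\pi$ is uniform then
\[
\abs{\calX}^{-1}\sum_{x,y}\sqrt{Q^{(s)}(x,y)} \geq \sum_{x,y}\min\{Q^{(s)}(x,y), \abs{\calX}^{-2}\} = 1 - \beta(s),
\]
so that $\calJ_{\infty,\xi} \geq (1-\xi)^2\abs{\calX}^2$.

\begin{corollary}
\label{corollary:minimax}
Let $\xi,\eps,m$ be as in Theorem~\ref{theorem:lower}.1, and let $20/c \leq A \leq B$. For the class of ergodic chains with at most $m$ edges, $\tint(\xi/2) \leq A$ and $\tint(0) \leq B$, it holds up to universal constants that
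\[
\frac{Am/\log m + B}{\xi^2\eps^2} \lesssim n^\star \lesssim \frac{Am + B}{\xi^2\eps^2}.
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{theorem:main}.1 with $\delta = 1/4$, since $\atmix(1/64) \leq 64B$. For the lower bound, take $T = A/20$ in Theorem~\ref{theorem:lower}.1. Those chains have $\tint(0) \leq 1 + 2e^2T \leq A$, so they belong to the class. Next take $\tau = B/(24\eta)$ in Theorem~\ref{theorem:lower}.2. We may assume $c \leq 1/50$, so those chains have $\beta(2) \leq \xi/2$ and hence $\tint(\xi/2) \leq 2$. They also have $\tint(0) \leq 2 + 12\eta\tau \leq B$.
\end{proof}

\begin{corollary}[Polynomial mixing]
\label{corollary:polynomial}
Let $\xi,\eps,m$ be as in Theorem~\ref{theorem:lower}.1. Let $b > 0$ with $b \neq 1$, and let $T$ exceed a constant depending on $b$. For the class of ergodic chains with at most $m$ edges and $\beta(t) \leq (T/t)^b$, it holds up to constants depending on $b$ and $\xi$ that
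\[
T\left(\frac{m}{\eps^2\log m} + \frac{1}{\eps^{1+1/b}}\right) \lesssim n^\star \lesssim T\left(\frac{m}{\eps^2} + \frac{1}{\eps^{1+1/b}}\right).
\]
\end{corollary}

\begin{proof}
In this class, $\tint(u) \leq 1 + \sum_{1 \leq t < Tu^{-1/b}} \min\{1,(T/t)^b\} \lesssim T\max\{1, u^{1-1/b}\}$. Theorem~\ref{theorem:main}.1 then gives the upper bound. The function $z^be^{-z}$ is bounded on $z > 0$. For a small enough $c_b > 0$, the class therefore contains that of Theorem~\ref{theorem:lower}.1 with $c_bT$ in place of $T$, and that of Theorem~\ref{theorem:lower}.2 with $\tau = c_bT\eta^{-1/b}$.
\end{proof}

For comparison, \eqref{eq:wa-ergodic} evaluated on the same envelope grows at least like $\eps^{-4-2/b}$.

\subsection{The three-point space}
\label{section:three-point}

The two dimension-free terms of \eqref{eq:headline} are already needed on $\calX = \{-1,0,1\}$. For $w \in (0,1/10]$, $\gamma \in (0,1/2]$, $\lambda \in [0,1/4]$ and $\sigma, \sigma' \in \{-1,1\}$, let
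\[
P(\sigma,\sigma') = \frac{1 - \gamma w + \lambda\sigma\sigma'}{2}, \qquad P(\sigma,0) = \gamma w, \qquad P(0,\sigma) = \frac{\gamma(1-w)}{2}.
\]
The state $0$ is a trap with $\pi(0) = w$, and $\pi(\pm 1) = (1-w)/2$. Put $\rho = 1-\gamma$. The functions $x \mapsto x$ and $x \mapsto \ind{x=0} - w$ are eigenfunctions with eigenvalues $\lambda$ and $\rho$. It follows that $d_t(0) = (1-w)\rho^t$ and $P^t(\sigma,\sigma') - \pi(\sigma') = (w\rho^t + \lambda^t\sigma\sigma')/2$. Consequently,
\begin{equation}
\label{eq:three-point}
\beta(t) = \frac{1-w}{2}\left(3w\rho^t + \max\{w\rho^t,\lambda^t\}\right) \leq 2we^{-\gamma t} + \lambda^t.
\end{equation}
Varying $w$ proves Theorem~\ref{theorem:lower}.2 (refer to Section~\ref{proof:lower-two}).

Varying $\lambda$ accounts for the term $\atmix(\delta/16)$. Let $\xi$ and $\eps$ be small, $w = 4\delta \leq \xi/10$ and $\gamma \leq 1/\log(1/\delta)$. The band is $\{1\}$ for $\lambda = 0$, and it excludes $1$ for $\lambda = 3\xi$. If $n < 1/(2\gamma)$, both chains produce the all-zero trajectory with probability greater than $2\delta$, so no estimator has confidence $1-\delta$ under both. By \eqref{eq:three-point}, both chains have $\atmix(\delta/16) \leq \lceil 6/\gamma \rceil$.

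\section{Conclusion}

The cost of estimating the average-mixing time splits into two parts. The first is the number of one-step transitions, weighted by how long the chain takes to reach the target level. The second depends on the tail of the mixing profile and not on the size of the chain. Neither part involves the worst-case mixing time or the multi-step entropic term. A factor $\log m$ remains between our upper and lower bounds on the first part, and we do not claim that the joint dependence on $m$ and $\delta$ is optimal.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lemma:averages}}

Fix $1 \leq \tau \leq n$ and $0 \leq r \leq n$. Let $f = g_{X_0} - \pi(g_{X_0})$ and $u = \sum_{t=0}^{\tau-1}P^tf$. These functions are random, but they are determined by $X_0$. Whatever the value of $X_0$, we have $\abs{P^tf} \leq d_t$ pointwise. Therefore
\[
\abs{u} \leq b_\tau, \qquad \abs{Pu} \leq b_\tau, \qquad \abs{u - Pu} = \abs{f - P^\tau f} \leq 2.
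\]
Write
\[
\sum_{i=1}^r f(X_i) = M_r + Pu(X_0) - Pu(X_r) + \sum_{i=1}^r P^\tau f(X_i),
\]
where $M_r = \sum_{i=1}^r (u(X_i) - Pu(X_{i-1}))$ is a martingale. Its second moment satisfies
\begin{align*}
\bbE M_r^2 &= \sum_{i=1}^r \bbE\left[u(X_i)^2 - (Pu)(X_{i-1})^2\right] \\
&\leq \sum_{i=1}^r \bbE\left[\big(u^2 - (Pu)^2\big)(X_i)\right] + \bbE\, (Pu)(X_r)^2 \leq 4rB_\tau + \tau B_\tau \leq 5nB_\tau.
\end{align*}
Since $B_\tau \leq n$, we obtain
\[
\bbE\Big|\sum_{i=1}^r f(X_i)\Big| \leq \sqrt{5nB_\tau} + 2B_\tau + r\beta(\tau) \leq 5\sqrt{nB_\tau} + r\beta(\tau).
\]
Apply this to the $n-j$ observations after time $j$. Apply it also, through the reversed chain, to the $j-1$ observations before time $j$. The observation at time $j$ contributes at most $1 \leq \sqrt{nB_\tau}$. Adding the three bounds, dividing by $n$ and minimizing over $\tau$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lemma:perturbation}}

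Let $D$ be the quantity to be bounded. Let $(Y_i)_{i \in \mathbb{Z}}$ be a stationary chain with operator $P'$ and marginal $\mu$. Put $f(x,z) = \ind{(P')^s(x,z) > P^s(x,z)}$ and
\[
\phi_t(x,y) = \sum_z \big(P^t(y,z) - \pi(z)\big) f(x,z).
\]
Then $\abs{\phi_t(x,y)} \leq d_t(y)$ and $P\phi_t(x,\cdot) = \phi_{t+1}(x,\cdot)$. Moreover,
\[
D = \bbE\left[\phi_0(Y_{-s},Y_0) - \phi_s(Y_0,Y_0)\right].
\]
Define the random functions $u_i(y) = \sum_{t=0}^{s-1}\phi_t(Y_{i+t-s},y)$. Each $u_i$ is determined by $Y_{i-s},\dots,Y_{i-1}$ and satisfies $\abs{u_i} \leq b_s \leq s$. Let
\[
U_i = u_i(Y_i), \qquad V = (Pu_1)(Y_0) = \sum_{t=1}^{s}\phi_t(Y_{t-s},Y_0), \qquad V' = (P'u_1)(Y_0).
\]
Here $V'$ is the conditional mean of $U_1$ given $(Y_i)_{i \leq 0}$, and $U_1$ has the same law as $U_0$. Also,
\[
U_0 - V = \phi_0(Y_{-s},Y_0) - \phi_s(Y_0,Y_0).
\]
Writing $A = \bbE\abs{V' - V}$, we deduce that $D = \bbE[U_0 - V] = \bbE[V' - V] \leq A$.

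Let $v$ be the expected conditional variance of $U_1$ given $(Y_i)_{i \leq 0}$. We have $\abs{U_0 - V} \leq 2$, $\abs{U_0} \leq b_s(Y_0)$, $\abs{V} \leq b_s(Y_0)$ and $\abs{V'} \leq s$. Hence
\begin{equation}
\label{eq:total-variance}
v = \bbE[U_0^2 - V^2] + \bbE[V^2 - (V')^2] \leq 4\mu(b_s) + 2sA.
\end{equation}

For distributions $p$ and $q$, we have $p - q = 2\sqrt{p}(\sqrt{p} - \sqrt{q}) - (\sqrt{p} - \sqrt{q})^2$. Multiply by $u - p(u)$, where $\abs{u} \leq s$, and sum. The Cauchy--Schwarz inequality gives
\[
\abs{p(u) - q(u)} \leq 2H(p,q)\sqrt{\Var_p(u)} + 2sH^2(p,q).
\]
Apply this with $p = P'(Y_0,\cdot)$, $q = P(Y_0,\cdot)$ and $u = u_1$, and take expectations. By the Cauchy--Schwarz inequality and \eqref{eq:total-variance},
\[
A \leq 2\sqrt{\kappa v} + 2s\kappa \leq 4\sqrt{\kappa\mu(b_s)} + 2\sqrt{2s\kappa A} + 2s\kappa \leq 4\sqrt{\kappa\mu(b_s)} + \frac{A}{2} + 6s\kappa.
\]
Since $A$ is finite, the claim follows. \qed

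\subsection{Proof of Lemma~\ref{lemma:stationary}}
\label{proof:stationary}

We first record a finite-sample form of the resolvent argument of \citet{kv}. It needs neither reversibility nor a mixing rate.

\begin{lemma}
\label{lemma:resolvent}
Let $t \geq 1$, $a > 0$, and let $h$ be bounded. Suppose that $\pi(h\phi)^2 \leq a\, \bbE(\phi(X_t) - \phi(X_0))^2$ for every bounded $\phi$. Then $\bbE\, \hpi(h)^2 \leq 25at/n$.
\end{lemma}

\begin{proof}
Fix $r \geq 1$. Let $\phi = \sum_{j \geq 0}(1+1/r)^{-j-1}P^{tj}h$. This function is bounded and solves $h = \phi/r + \phi - P^t\phi$. Put $\mathcal{D} = \bbE(\phi(X_t) - \phi(X_0))^2$. By stationarity,
\[
\pi(\phi^2)/r + \mathcal{D}/2 = \pi(h\phi) \leq \sqrt{a\mathcal{D}}.
\]
Hence $\mathcal{D} \leq 4a$ and $\pi(\phi^2) \leq ar/2$. With $W_i = X_{it}$,
\[
\sum_{i=1}^r h(W_i) = \frac{1}{r}\sum_{i=1}^r \phi(W_i) + \phi(W_1) - \phi(W_{r+1}) + \sum_{i=1}^r \big(\phi(W_{i+1}) - P^t\phi(W_i)\big).
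\]
The last sum is a martingale whose increments have second moment at most $\mathcal{D}$. The $L^2$ norm of the left-hand side is thus at most $3\sqrt{ar/2} + 2\sqrt{ar} \leq 5\sqrt{ar}$.

Now split $\{1,\dots,n\}$ into residue classes modulo $t$, of sizes $r_1,\dots,r_t$. The $L^2$ norm of $n\hpi(h)$ is at most $5\sum_j\sqrt{ar_j} \leq 5\sqrt{atn}$.
\end{proof}

For $y \in \calX$ and $t \geq 1$, define
\[
g_y^t(x) \eqdef \min\{P^t(x,y)/\pi(y), 1\}, \qquad \omega_y^t \eqdef \pi(g_y^t).
\]
By \eqref{eq:beta-overlap}, $\sum_y \pi(y)(1 - \omega_y^t) = \beta(t)$.

\emph{Step 1: reduction to a weighted error.} For $a, v \geq 0$ and $v_0 > 0$,
\[
\abs{\min\{a,v\} - \min\{a,v_0\}} \leq \min\{a/v_0, 1\}\abs{v - v_0}.
\]
This is clear when $a \geq v_0$. When $a < v_0$, the left-hand side equals $(a-v)_+$, which is at most $(a - av/v_0)_+$. Apply the inequality with $v = \hpi(y)$ and $v_0 = \pi(y)$ to each term of
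\[
1 - F_s(\hpi) = \sum_{x,y}\hpi(x)\min\{P^s(x,y), \hpi(y)\}.
\]
We obtain
\begin{align*}
\abs{F_s(\hpi) - \hpi(d_s)} &\leq \sum_y \hpi(g_y^s)\abs{\hpi(y) - \pi(y)} \\
&\leq \sum_y \omega_y^s\abs{\hpi(y) - \pi(y)} + \sum_y (\hpi(y) + \pi(y))\abs{(\hpi - \pi)(g_y^s)}.
\end{align*}
Note that $\sum_y \hpi(y)|(\hpi - \pi)(g_y^s)| = \frac{1}{n}\sum_{j=1}^n |(\hpi - \pi)(g_{X_j}^s)|$. By Lemma~\ref{lemma:averages}, the last sum in the display has expectation at most $22\,\Gamma_n$. The same lemma gives $\bbE\abs{\hpi(d_s) - \beta(s)} \leq 11\,\Gamma_n$. Therefore
\begin{equation}
\label{eq:weighted}
\bbE\abs{F_s(\hpi) - \beta(s)} \leq \sum_y \omega_y^s\, \bbE\abs{\hpi(y) - \pi(y)} + 33\,\Gamma_n.
\end{equation}

\emph{Step 2: a time scale for each state.} Let $t_y$ be the first $t \in \{1,\dots,s\}$ with $\omega_y^t \geq 1/2$, and let $t_y = s$ if there is none. Write $g_y = g_y^{t_y}$ and $\omega_y = \omega_y^{t_y}$. In both cases $\omega_y^s \leq 2\omega_y$. Also $t_y \leq 1 + 2\sum_{t=1}^{s-1}(1 - \omega_y^t)$, so
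\begin{equation}
\label{eq:local-times}
\sum_y \pi(y)t_y \leq 2B_s.
\end{equation}
Let $h_y(x) = \omega_y\ind{x=y} - \pi(y)g_y(x)$ and $Z_y = \hpi(h_y)$. Then
\[
\omega_y(\hpi(y) - \pi(y)) = Z_y + \pi(y)(\hpi - \pi)(g_y).
\]
By \eqref{eq:weighted} and Lemma~\ref{lemma:averages},
\begin{equation}
\label{eq:to-Z}
\bbE\abs{F_s(\hpi) - \beta(s)} \leq 2\sum_y \bbE\abs{Z_y} + 55\,\Gamma_n.
\end{equation}

\emph{Step 3: the variables $Z_y$.} For bounded $\phi$,
\[
\pi(h_y\phi) = \sum_x \min\{Q^{(t_y)}(x,y), \pi(x)\pi(y)\}\,(\phi(y) - \phi(x)).
\]
The weights sum to at most $\pi(y)$, and each is at most $Q^{(t_y)}(x,y)$. By the Cauchy--Schwarz inequality, Lemma~\ref{lemma:resolvent} applies with $a = \pi(y)$ and $t = t_y$. Thus $\bbE Z_y^2 \leq 25\pi(y)t_y/n$.

Let $v_y = \bbP(\hpi(y) > 0)$. The variable $Z_y$ is centered, and it can be positive only if $y$ is visited. Hence
\[
\bbE\abs{Z_y} = 2\bbE(Z_y)_+ \leq 10\sqrt{v_y\pi(y)t_y/n}.
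\]
Every visited state starts a distinct transition, so $\sum_y v_y \leq K_n$. With \eqref{eq:local-times}, this gives $\sum_y \bbE\abs{Z_y} \leq 10\sqrt{2K_nB_s/n}$. Using $v_y \leq 1$ and $t_y \leq s$ instead gives $\sum_y\bbE\abs{Z_y} \leq 10(s\calJ_\infty^{(s)}/n)^{1/2}$. Substituting either bound in \eqref{eq:to-Z} finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lemma:hellinger}}

Let $N'_{xy} = \sum_{i=1}^n \ind{X_i = x, X_{i+1} = y}$, which uses the unobserved $X_{n+1}$. These counts differ from $N_{xy}$ by one unit in at most two cells, so $\sum_{x,y}(\sqrt{N_{xy}} - \sqrt{N'_{xy}})^2 \leq 2$. Fix an edge $(x,y)$ and let $p = P(x,y)$. We claim that
\begin{equation}
\label{eq:per-edge}
Z \eqdef \Big(\sqrt{N'_{xy}} - \sqrt{N_xp}\Big)^2 \quad \text{satisfies} \quad \bbE Z \leq 76\, \bbP(N'_{xy} \geq 1).
\end{equation}
Summing over edges then bounds the expectation in the lemma by $(152K_n + 4)/n$, which is enough.

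Both $Z$ and $N'_{xy}$ vanish if $x$ is not visited by time $n$. By the strong Markov property at the first visit, it suffices to prove \eqref{eq:per-edge} for every horizon $n$ when $X_1 = x$. Let $N = N_x \geq 1$ and $M = \bbE N$. Continue the chain forever, and let $S_j$ count the moves to $y$ among the first $j$ departures from $x$. As in \citet{billingsley}, $(S_j)$ is a sum of independent Bernoulli$(p)$ variables, and $N'_{xy} = S_N$. The Markov property gives $\bbE S_N = Mp$.

\emph{The scale of $N$.} Fix an integer $j \geq 1$ and group the excursions from $x$ into consecutive batches of $j$. The batch lengths are independent, and each is at most $n-1$ with probability $\bbP(N > j)$. Hence $\bbP(N > ij) \leq \bbP(N > j)^i$. It follows that $M \leq j\sum_{i \geq 0}\bbP(N > j)^i$, that is, $\bbP(N \leq j) \leq j/M$. Markov's inequality bounds the other tail. For integers $l \geq 0$, with $a_l = 2^l/(Mp)$, we get
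\[
\bbP(2^l < Np \leq 2^{l+1}) \leq \min\{2a_l, 1/a_l\}.
\]
Splitting at $a_l = 1/2$, the square roots of these bounds sum to at most $(1+\sqrt{2})/(1 - 2^{-1/2}) < 9$.

\emph{A constant bound.} On $\{Np \leq 1\}$ we have $Z \leq S_{\lfloor 1/p \rfloor} + 1$, so this event contributes at most $2$ to $\bbE Z$. On $\{2^l < Np \leq 2^{l+1}\}$ we have
\[
Z \leq \frac{(S_N - Np)^2}{Np} \leq Z_l \eqdef 2^{-l}\max_{j \leq 2^{l+1}/p}(S_j - jp)^2.
\]
Since $\bbE(S_j - jp)^4 \leq jp + 3(jp)^2$, Doob's $L^4$ inequality gives $(\bbE Z_l^2)^{1/2} \leq 4(4/3)^2 < 8$. Applying the Cauchy--Schwarz inequality on each event, we find $\bbE Z \leq 2 + 8 \cdot 9 = 74$.

\emph{Rare edges.} We also have $\bbE Z \leq \bbE S_N + Mp = 2Mp$. After the first traversal of $(x,y)$, the expected number of further visits to $x$ by time $n$ is at most $M$. Hence $Mp = \bbE S_N \leq \bbP(S_N \geq 1)(1 + Mp)$. Altogether,
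\[
\bbE Z \leq \min\{2Mp, 74\} \leq \frac{76Mp}{1 + Mp} \leq 76\,\bbP(S_N \geq 1),
\]
which is \eqref{eq:per-edge}. \qed

\subsection{Proof of Theorem~\ref{theorem:lower}.1}

We need moment-matched priors with small absolute means, and we build them from the Jackson kernel.

\begin{lemma}
\label{lemma:priors}
For every integer $N \geq 1$, there are probability measures $\nu_0, \nu_1$ on $[-1,1]$ whose moments agree up to order $2N$, and whose absolute means $\mu_i = \int\abs{z}\,d\nu_i(z)$ satisfy
\[
\mu_1 - \mu_0 \geq \frac{1}{80N}, \qquad \frac{\mu_0 + \mu_1}{2} \leq \frac{2}{N}.
\]
\end{lemma}

\begin{proof}
In this proof, $\pi$ denotes the usual constant. Let $\varphi$ be uniform on $[-\pi/2,\pi/2]$, and let
\[
F = \Big(\frac{\sin N\varphi}{\sin\varphi}\Big)^2 = \sum_{\abs{j} < N}(N - \abs{j})e^{2\mathrm{i}j\varphi}.
\]
Then $\bbE F = N$ and $\bbE F^2 = N(2N^2+1)/3$. Write $g = F^2/\bbE F^2 = \sum_{\abs{j} \leq 2N-2}g_je^{2\mathrm{i}j\varphi}$. The coefficients $g_j$ are non-negative and sum to $N^4/\bbE F^2 \geq N$.

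Let $\nu_0$ and $\nu_1$ be the laws of $\sin\varphi$ under the densities $g\,(1 + \cos 6N\varphi)$ and $g\,(1 - \cos 6N\varphi)$. The function $g\cos 6N\varphi$ involves only the $e^{2\mathrm{i}l\varphi}$ with $\abs{l} > N$. It is therefore orthogonal to $\sin^{2j}\varphi$ for $0 \leq j \leq N$. Thus $\nu_0$ and $\nu_1$ are probability measures with equal even moments up to order $2N$. Their odd moments vanish by symmetry.

From $\bbE[\abs{\sin\varphi}e^{2\mathrm{i}l\varphi}] = -2/(\pi(4l^2-1))$ we get
\[
\mu_1 - \mu_0 = \frac{4}{\pi}\sum_j\frac{g_j}{4(3N+j)^2 - 1} \geq \frac{1}{25\pi N} \geq \frac{1}{80N}.
\]
Finally, $((\mu_0+\mu_1)/2)^2 \leq \bbE[g\sin^2\varphi] \leq \bbE F/\bbE F^2 \leq 3/(2N^2)$.
\end{proof}

In the rest of the proof, $c$ is taken small enough. Decreasing $T$ slightly, we may assume that it is a multiple of $4$. Let $h$ be the largest even integer with $128h^2 \leq m$, and set
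\[
L = \min\{T,\ 4\lceil 15\log(2/\eta)\rceil\}, \qquad \gamma = L/T, \qquad s = 5T/4.
\]
The assumption $\eta \geq e^{-c\sqrt{m}}$ ensures that $L \leq 4h$.

\emph{The chains.} A \emph{label} is a pair $(i,\sigma)$ made of an index $i \in \{1,\dots,2h\}$ and a sign $\sigma$. Let $U$ be the operator that draws a uniform label. For $\theta \in [-1/2,1/2]^{h \times h}$, let
\[
\Delta\big((i,\sigma),(h+j,\sigma')\big) = \frac{\sigma\sigma'\theta_{ij}}{4h}, \qquad 1 \leq i,j \leq h,
\]
with all other entries zero. Then $U + \Delta$ is positive and doubly stochastic, and $U\Delta = \Delta U = \Delta^2 = 0$.

The \emph{clock} is the chain on $\{0,\dots,L\}$ that moves from $a$ to $0$ with probability $1/L$, and to $\min\{a+1,L\}$ otherwise. Denote its operator by $A$. After $L$ steps, the law of the clock does not depend on its starting point. It then equals the stationary law $\varrho$, which satisfies $\varrho(a) = L^{-1}(1-1/L)^a$ for $a < L$.

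Let $G_0 = U + \Delta$, $G_L = U$, and $G_a = I$ for $0 < a < L$. On pairs made of a clock value and a label, define
\[
R\big((a,y),(a',y')\big) = A(a,a')\,G_a(y,y'), \qquad P_\theta = (1-\gamma)I + \gamma R.
\]
The chain $P_\theta$ is ergodic, and its stationary law is the product of $\varrho$ and the uniform law. Its number of edges is at most $4(4h)^2 + (3L-1)4h \leq 128h^2 \leq m$.

Call a step of $R$ a \emph{redraw} if it starts from clock value $0$ or $L$. Any $L$ consecutive steps contain a redraw. A redraw from $L$, or any two redraws, make the label uniform. Hence, for $r \geq L$,
\begin{equation}
\label{eq:clock-power}
R^r\big((a,y),(a',y')\big) = \frac{\varrho(a')}{4h} + A_r(a,a')\Delta(y,y').
\end{equation}
Here $A_r(a,a')$ is the probability that the clock goes from $a$ to $a'$ in $r$ steps with exactly one redraw, which starts from $0$.

For $r \geq 2L$ we have $A_r = 0$. For $t \geq 4T$, the Chernoff bound therefore gives
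\[
\beta(t) \leq \bbP(\mathrm{Bin}(t,\gamma) < 2L) \leq e^{-t\gamma/8} \leq e^{-t/(2T)}.
\]
For $t < 4T$, the required bound on $\beta(t)$ is trivial. So every $P_\theta$ belongs to the class.

\emph{The coefficient at lag $s$.} Let $w_r = \sum_{a,a'}\varrho(a)A_r(a,a')$, and suppose that $L \leq r \leq 3L/2$. Consider the clock paths that start in $[1,L/4]$ and, among the times $1,\dots,r-1$, visit $0$ exactly once, at a time in $(L/2,3L/4]$. They all contribute to $w_r$. Thus
\[
w_r \geq (L/4)^2L^{-2}(1-1/L)^{2L} \geq 2^{-8}.
\]
The number $J$ of $R$-steps in $s$ steps of $P_\theta$ is binomial with mean $5L/4$. If $L = T$, it is deterministic. Otherwise, $\bbP(J \notin [L,3L/2]) \leq 2e^{-L/60} \leq \eta$. Hence $w \eqdef \sum_{r \geq L}\bbP(J = r)w_r$ lies in $[2^{-9},1]$, and it does not depend on $\theta$. By \eqref{eq:beta-overlap} and \eqref{eq:clock-power},
\begin{equation}
\label{eq:beta-theta}
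\abs{\beta(s) - \Phi(\theta)} \leq \bbP(J < L) \leq \eta, \qquad \text{where } \Phi(\theta) \eqdef \frac{w}{8h^2}\sum_{i,j}\abs{\theta_{ij}}.
\end{equation}

\emph{The priors.} Apply Lemma~\ref{lemma:priors} with $N = \lceil\log_2 m\rceil$, and let $\alpha = 10240N\eta/w$. Under prior $i \in \{0,1\}$, a fixed half of the entries of $\theta$ are independent copies of $\alpha z$ with $z \sim \nu_i$. The other entries equal $\theta_*$, defined by
\[
\frac{w}{16}\,\theta_* = \xi - 640N\eta\,\frac{\mu_0+\mu_1}{2} \in [\xi - 1280\eta,\ \xi].
\]
The assumptions give $\alpha \leq 1/2$ and $\theta_* \in [0,1/2]$.

The mean of $\Phi(\theta)$ is at most $\xi - 4\eta$ under prior $0$ and at least $\xi + 4\eta$ under prior $1$. Its variance is at most $2(640N\eta)^2/h^2 \leq \eta^2/20$. By Chebyshev's inequality and \eqref{eq:beta-theta}, with probability at least $19/20$, the band lies in $[1,s]$ under prior $0$ and in $(s,\infty)$ under prior $1$. A successful estimator is therefore at most $s$ with probability above $0.7$ under the first mixture and below $0.3$ under the second. It remains to show that the two mixtures are within $1/10$ in total variation whenever
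\begin{equation}
\label{eq:n-small}
n \leq \frac{Th^2N}{10e\alpha^2},
\end{equation}
since the right-hand side is at least $cTm/(\eta^2\log m)$.

\emph{Distance between the mixtures.} Reveal in addition which steps are $R$-steps. This information and the clock path have a law that does not depend on $\theta$. Given them, the initial index and the indices drawn at successive redraws are independent and uniform, because summing over $\sigma'$ cancels $\Delta$.

Given the indices as well, the initial sign and the products $\sigma\sigma'$ across redraws are independent. The product has mean $\theta_{ij}$ at a redraw from $0$ that takes index $i$ to $h+j$. Let $n_{ij}$ be the number of such redraws. All other products, and the initial sign, are uniform.

Fix a random entry $(i,j)$. Under either prior, its $n_{ij}$ products $(\chi_v)$ have density
\[
\sum_{S \subset \{1,\dots,n_{ij}\}}\alpha^{\abs{S}}\,\bbE z^{\abs{S}}\prod_{v \in S}\chi_v
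\]
with respect to the uniform law. By moment matching and Parseval's identity, the total variation distance between the two laws is at most
\[
\Big(\sum_{l > 2N}\binom{n_{ij}}{l}\alpha^{2l}\Big)^{1/2}.
\]
Different entries are independent, so the conditional distance between the mixtures is at most the sum of these bounds.

Let $V$ be the number of redraws from $0$. Since $\bbE V \leq n\gamma/L = n/T$, we have $V \leq 20n/T$ with probability at least $19/20$. Condition on the $R$-steps and on a clock path for which this holds. Two consecutive redraws cannot both take $i$ to $h+j$. Hence any $l$ given redraws all do so with probability at most $(4h^2)^{-l}$. Under \eqref{eq:n-small}, for $l > 2N$,
\[
\alpha^{2l}\,\bbE\binom{n_{ij}}{l} \leq \binom{V}{l}\Big(\frac{\alpha^2}{4h^2}\Big)^l \leq \Big(\frac{5en\alpha^2}{Th^2l}\Big)^l \leq 4^{-l}.
\]
By Jensen's inequality, the distance between the mixtures is at most $1/20 + h^24^{-N} \leq 1/20 + 1/m \leq 1/10$. \qed

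\subsection{Proof of Theorem~\ref{theorem:lower}.2}
\label{proof:lower-two}

In the family of Section~\ref{section:three-point}, take $\gamma = 1/\tau$ and
\[
\lambda = \frac{2(\xi - \eta)}{1-\eta} - 3\eta\rho.
\]
Let $P_0$ have $w = \eta$ and let $P_1$ have $w = 6\eta$. For $c$ small enough, $6\eta \leq \lambda \leq 3\xi$, so both chains belong to the class by \eqref{eq:three-point}.

For both chains, \eqref{eq:three-point} reads $\beta(1) = (1-w)(\lambda + 3w\rho)/2$. Under $P_0$ this equals $\xi - \eta$. Under $P_1$ it is larger by
\[
\frac{5\eta}{2}\big(3\rho(1 - 7\eta) - \lambda\big) > 2\eta,
\]
because $\rho \geq 1/2$. The two bands are therefore disjoint. A successful estimator exists only if the two trajectory laws are at total variation distance at least $1/2$.

We bound each Kullback--Leibler divergence by the corresponding $\chi^2$ divergence. The initial laws contribute at most $25\eta/(1-\eta) \leq 26\eta$. Each row contributes at most $25\gamma\eta + O(\gamma\eta^2) \leq 26\gamma\eta$. By the chain rule, the divergence between the trajectory laws is at most $26\eta(1 + n/\tau)$. If $n \leq \tau/(200\eta)$, this is below $1/5$. Pinsker's inequality then bounds the total variation distance by $\sqrt{1/10} < 1/2$. \qed

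\end{document}
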